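# Determinacy from Public Observations: Which Partially Observable Games Have a Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a two-player zero-sum game means approaching its value, but a partially observable game that can last forever need not have one. The general existence theorems require either a semicontinuous utility or that each player eventually learn what the other has done. Factored-observation stochastic games (FOSGs), which separate public observations from private ones, suggest a different hypothesis: anything may stay hidden, provided that the result is read from the public observations.

We determine exactly when this is enough. A bounded Borel function of the public observations has a value in every FOSG with finite action sets if and only if it is upper or lower semicontinuous at each point, where the direction may change from point to point. In particular, every win/lose game whose winner is a Borel function of the public observations has a value, even with continuous states and private signals. The proof plays Martin's determinacy game with ranges and counterfactual values. It is not enough for each player to learn the winner privately: we give a finite game with a Büchi objective and no value, which answers a question of Shmaya. In finitely branching games, private knowledge does suffice for $\Delta^0_2$ objectives, so the example is at the lowest possible Borel level. We conclude with applications to observed rewards, noisy rewards, and teams.

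## 1 Introduction

Nearly all work on two-player zero-sum games with imperfect information rests on the minimax theorem. Without it, exploitability cannot be driven to zero by any algorithm. For games that are certain to end, the theorem is classical. Many tasks, however, have no natural end: a patrol must keep returning to a site, or a controller must keep a long-run average above a threshold.

When past actions and states are observed, every bounded Borel utility has a value [6, 7]. With hidden information this fails in very small games. Shmaya [2] and Arieli and Levy [3] recovered the theorem for Borel winning sets by assuming that the players eventually learn each other's actions. That assumption excludes pursuit, patrolling, and other settings in which most of the opponent's moves are never disclosed.

What such games often do disclose is the score. The FOSG model of Kovařík, Schmid, Burch, Bowling, and Lisý [1] can express this, because it records which observations are public. Its authors assume that play terminates, and they motivate the factorization by its use for decomposition. We drop termination and show that the same factorization, through the same decomposition, governs whether a value exists.

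### Outline and Contributions

Section 2 describes FOSGs of unbounded duration. Section 3 contains the main result, a minimax theorem that places no restriction on private information (Theorem 3.2). It yields an exact description of the public utilities that always have a value (Theorem 3.3), and these include all Borel winning conditions (Corollary 3.4).

Section 4 asks whether the winner must be observed *jointly*. The first open question in [2, Section 6] concerns games in which both players know the winner at infinity. We show that such games can fail to have a value (Theorem 4.2) and find the level at which the failure begins (Theorem 4.4). Table 1 summarizes the outcome.

| Who learns the winner | A value always exists for | A value can fail to exist for |
|---|---|---|
| No assumption, or one player | open and closed objectives [2] | a difference of two open sets [2, Example 2.3] |
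| Each player, privately | $\Delta^0_2$ objectives (Theorem 4.4) | $F_\sigma$ and $G_\delta$ objectives (Theorem 4.2) |
| Both players, publicly | all Borel objectives (Corollary 3.4) | no Borel objective |

*Table 1: Win/lose objectives in finitely branching games with arbitrary hidden information.*

Section 5 applies the results to partially observable stochastic games (POSGs) and to teams. Section 6 discusses related work. The proofs are in the appendices.

## 2 FOSGs of Unbounded Duration

### 2.1 Description of the Model

There are two players. The **world states** form an arbitrary measurable space, with a fixed initial state. At stage $n=0,1,\dots$, each player $i$ selects an action from a finite non-empty set $\mathcal A_i^n$, and the next state is drawn from a probability kernel. A measurable function of this transition gives each player a **private observation**, from an arbitrary measurable space. It also gives both players a **public observation**, from a countable set $\mathbb O$.

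Terminal states are absorbing. Inactive players and illegal actions are modelled by giving several actions the same effect. Observations that are random or depend on the whole past fit the model after enlarging the state. The game is **finitely branching** if every transition has finite support.

A **play** is an infinite sequence of states and actions. The **information state** of player $i$ at time $n$ lists that player's actions and observations in the first $n$ stages. The **public state** lists only the public observations. The **public stream** $\omega\in\mathbb O^{\mathbb N}$ is the whole sequence of public observations, and $\mathbb O^{\mathbb N}$ carries the product of the discrete topologies.

A **policy** $\pi_i$ maps information states measurably to distributions over actions. A profile $\pi$ induces a distribution over plays, with expectation $\mathbf E^\pi$. We also let a player keep a private random memory with countably many values. By Kuhn's argument [18], this produces no new distributions over plays.

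### 2.2 Utilities and Values

A **utility** is a bounded measurable function $u$ of the play. Player 1 receives $u$ and player 2 receives $-u$. The game **has a value** if its lower and upper values
$$\underline{\mathrm{val}}=\sup_{\pi_1}\inf_{\pi_2}\mathbf E^\pi u,\qquad \overline{\mathrm{val}}=\inf_{\pi_2}\sup_{\pi_1}\mathbf E^\pi u$$
coincide. An **objective** is a measurable set of plays won by player 1, and we identify it with its indicator. It is **public** if it has the form $\{\omega\in\Lambda\}$ for a Borel set $\Lambda\subseteq\mathbb O^{\mathbb N}$.

A publicly visible utility does not by itself guarantee a value. The following example is due to Shmaya and appears in [4, Example 1].

**Example 2.1 (Quitting last).** Each player may quit once and observes nothing before the game ends. If player 1 quits first, a hidden fair coin is tossed. On heads, the game ends with utility $1$. On tails, it continues, and it ends with utility $-2$ if player 2 ever quits. If player 2 quits first, the roles and signs are reversed. Simultaneous quitting and endless play both give $0$. The utility is announced when the game ends.

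Against any policy of player 1, player 2 can quit so late that, with probability close to one, player 1 has already quit or never will. Both cases give expected utility $-1/2$. Hence $\underline{\mathrm{val}}\le-1/2$, and by symmetry $\overline{\mathrm{val}}\ge 1/2$.

## 3 Determinacy from Public Observations

We first state the main results. We then describe the decomposition behind them.

### 3.1 Which Utilities Have a Value

**Definition 3.1 (Public semicontinuity).** A utility $u$ is **publicly semicontinuous** if there are a Borel set $\Lambda\subseteq\mathbb O^{\mathbb N}$ and bounded measurable functions $L_n,U_n$ of the first $n$ stages such that
$$L_n\le L_{n+1}\le u\le U_{n+1}\le U_n$$
and, almost surely under every profile,
$$U_n\to u\ \text{ if }\omega\in\Lambda,\qquad L_n\to u\ \text{ if }\omega\notin\Lambda .$$

The bounds may depend on hidden states and actions. Only the choice of which bound converges has to be public. The definition covers:

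- discounted rewards and games that end almost surely, where both bounds converge;
- safety and reachability objectives on hidden states, with $\Lambda=\mathbb O^{\mathbb N}$ and $\Lambda=\emptyset$ respectively;
- every public objective, with $L_n=0$ and $U_n=1$;
- the sum of a public objective and hidden discounted rewards.

**Theorem 3.2 (Public determinacy).** *Every FOSG with a publicly semicontinuous utility has a value.*

For utilities that depend only on the public stream, this cannot be improved. Recall that $f$ is **upper semicontinuous at** $\omega$ if the supremum of $f$ over the streams that share their first $n$ letters with $\omega$ tends to $f(\omega)$. Lower semicontinuity at $\omega$ is defined with the infimum.

**Theorem 3.3 (Characterization).** *For a bounded Borel function $f:\mathbb O^{\mathbb N}\to\mathbb R$, the following are equivalent.*

1. *Every FOSG with public observations in $\mathbb O$ and utility $f(\omega)$ has a value.*
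2. *At each stream, $f$ is upper semicontinuous or lower semicontinuous.*

Example 2.1 is thus the only obstruction. An indicator function always satisfies the second condition, because each of its values is a maximum or a minimum.

**Corollary 3.4 (Public objectives).** *Every public objective $\{\omega\in\Lambda\}$ has a value. Moreover, for each $\varepsilon>0$ there are a compact set $C\subseteq\Lambda$ and a policy of player 1 under which $\omega\in C$ with probability at least $\mathrm{val}-\varepsilon$ against every opponent.*

These results bear on the design of rules. Declaring endless play a draw can destroy the value. If draws are only declared at finite times, then any Borel rule that names the winner from the public record is safe.

### 3.2 Decomposition by Ranges and Counterfactual Values

Martin's proof for simultaneous-move games [6] has one side promise a number for every successor of the current history. Under imperfect information, a number does not summarize a subgame. Subgame re-solving [10, 11] uses a player's own range together with the opponent's counterfactual values, and we let the promises be such pairs. Fix $u$, $\Lambda$, $L_n$, and $U_n$ as in Definition 3.1.

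Let $\mathbf E$ denote expectation when both players act uniformly at random. We identify functions that agree almost surely under this profile. Let $\mathcal F_n$ be generated by the first $n$ stages, and $\mathcal F^i_n$ by the information state of player $i$ at time $n$. When $n$ is clear, $a_i$ denotes the action of player $i$ at stage $n$.

A **decision rule** is the part of a policy used at one stage. We represent a rule of player 1 by the random variable $\alpha$ equal to $|\mathcal A^n_1|$ times the probability that the rule gives to $a_1$. Rules $\beta$ of player 2 are represented in the same way. The **ranges** of a profile are $x_n=\alpha_0\cdots\alpha_{n-1}$ and $y_n=\beta_0\cdots\beta_{n-1}$. They are bounded by $M_n=\prod_{k<n}\max_i|\mathcal A_i^k|$, and
$$\mathbf E^\pi[\varphi]=\mathbf E[x_ny_n\varphi]\qquad\text{for bounded }\mathcal F_n\text{-measurable }\varphi .$$

**Definition 3.5 (Claims).** A **claim** of player 1 at time $n$ is a pair $(x,v)$, where $x\ge0$ is bounded and $\mathcal F^1_n$-measurable, $v$ is $\mathcal F^2_n$-measurable, and
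$$\mathbf E[xL_n\mid\mathcal F^2_n]\le v\le\mathbf E[xU_n\mid\mathcal F^2_n].$$
A claim of player 2 is a pair $(y,z)$, where $y\ge 0$ is bounded and $\mathcal F^2_n$-measurable, $z$ is $\mathcal F^1_n$-measurable, and
$$-\mathbf E[yU_n\mid\mathcal F^1_n]\le z\le-\mathbf E[yL_n\mid\mathcal F^1_n].$$
A **claim at** a public state $s$ of length $n$ is a claim at time $n$ that vanishes outside $s$, labelled by $s$. Claims $(x,v)$ and $(y,z)$ at the same public state **conflict** if $\mathbf E[yv+xz]>0$.

The claim $(x,v)$ says that player 1, holding range $x$, can secure the counterfactual value $v$ at each information state of the opponent. Since the game is zero-sum, conflicting claims cannot both be true.

We state the remaining definitions for player 1. For player 2, exchange the players and replace $(u,L_n,U_n,\Lambda)$ by $(-u,-U_n,-L_n,\mathbb O^{\mathbb N}\setminus\Lambda)$.

**Definition 3.6 (Continuation and support).** Let $c=(x,v)$ be a claim at a public state $s$ of length $n$.

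A **continuation** of $c$ is a claim $(x\alpha,v')$ at time $n+1$ such that $\alpha$ is a decision rule and $v\le\mathbf E[v'\mid\mathcal F^2_n,a_2]$. Its **pieces** are its restrictions to the children of $s$.

Let $D$ be a set of claims of player 1 at children of $s$. Let $\operatorname{cone}D$ consist of their finite non-negative combinations, including $0$. For a rule $\alpha$ and a pair $(x',v')\in\operatorname{cone}D$, the **deficit** is
$$\Delta=\sup_{y,\beta}\ \mathbf E\Big[y\beta\Big(v-v'-(x\alpha-x')^+L_{n+1}+(x'-x\alpha)^+U_{n+1}\Big)\Big],\tag{3.1}$$
where $\beta$ is a rule of player 2 and $y$ is $\mathcal F_n^2$-measurable with $0\le y\le\mathbf 1_s$. The set $D$ **supports** $c$ if the deficit can be made arbitrarily small.

In (3.1), player 1 acts by $\alpha$ and divides the resulting range among claims from $D$. Any surplus range is worth at least $L_{n+1}$. Any missing range would have earned at most $U_{n+1}$.

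**Lemma 3.7 (One-step duality).**

*(a) If two claims conflict, then any continuations of them have a pair of conflicting pieces.*

*(b) If $D$ does not support $c$, then $c$ conflicts with a claim of the opponent that has a continuation none of whose pieces conflicts with a member of $D$.*

**Definition 3.8 (Plans).** A **plan** of player 1 for $\gamma\in\mathbb R$ is a rooted tree, with arbitrary branching, whose nodes are labelled by claims of player 1 at public states, such that:

- the root is labelled by $(1,\gamma)$ at the empty public state;
- every label is supported by the labels of the node's children;
- the public states along every infinite branch form a stream in $\Lambda$.

**Lemma 3.9 (Plans can be executed).** *A player who has a plan for $\gamma$ can guarantee an own expected utility of at least $\gamma-\varepsilon$, for every $\varepsilon>0$.*

**Lemma 3.10 (One player has a plan).** *For every $\gamma\in[L_0,U_0]$, either player 1 has a plan for $\gamma$, or player 2 has a plan for some $\gamma'>-\gamma$.*

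Appendix A proves the three lemmas. The main theorem follows from the last two.

*Proof of Theorem 3.2.* Suppose that $\underline{\mathrm{val}}<\gamma<\overline{\mathrm{val}}$. Then $\gamma\in[L_0,U_0]$. By Lemmas 3.9 and 3.10, either $\underline{\mathrm{val}}\ge\gamma$ or $\overline{\mathrm{val}}<\gamma$, a contradiction. ∎

## 4 Winners That Are Observed Privately

An objective is **known to both players** if, for each player, any two plays that give that player the same sequence of information states have the same winner. Shmaya [2] calls this *eventual outcome monitoring*. It makes the winner common knowledge once the infinite play is complete, so one might expect it to serve as well as public observation.

### 4.1 Insufficiency of Private Knowledge

**Example 4.1 (The bell game).** Fix $m\ge2$. Player 1 secretly picks a residue $r$ modulo $m$. The players then alternate. Player 2 either waits or presses a button, and player 1 either waits or stops the game.

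The $k$-th press rings a bell if $k\equiv r\pmod m$ and is silent otherwise. Player 1 hears the bell but does not see the presses. Player 2 does not hear the bell.

If player 1 stops, the winner is announced: player 1 wins exactly when there has been a press and the latest press was silent. If player 1 never stops, player 1 wins exactly when there are finitely many presses.

This FOSG has finitely many states, actions, and observations, and no chance moves. Player 2 has a Büchi objective, so the objective of player 1 is $F_\sigma$. The objective is known to both players, because in endless play player 2 knows the presses, and the bell rings infinitely often exactly when there are infinitely many presses.

**Theorem 4.2 (Private knowledge does not give a value).** *In the bell game, $\underline{\mathrm{val}}=0$ and $\overline{\mathrm{val}}\ge1-1/m$.*

The game has alternating moves and perfect recall, so it lies within the model of [2] and answers the question there in the negative. Making either the bell or the presses public restores a value, by Corollary 3.4.

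### 4.2 When Private Knowledge Suffices

In the bell game, one player can run arbitrarily far ahead of the other in time. If the players' running estimates agree well enough, an announcement can be added at almost no cost to either of them. Call a set $B\subseteq\mathbb R^{\mathbb N}$ **asymptotic** if membership in it is unaffected by adding a sequence that tends to zero.

**Theorem 4.3 (Approximately public objectives).** *Let $1\le t_1<t_2<\cdots$, and let $g^i_k$ be a real measurable function of the information state of player $i$ at time $t_k$. Suppose that*
$$\sum_k\ \sup_\pi\ \mathbf E^\pi|g^1_k-g^2_k|<\infty .$$
*Then the objective $\{(g^1_k)_k\in B\}$ has a value for every asymptotic Borel set $B$.*

In a finitely branching game, the plays form a compact metrizable space. An objective is $\Delta^0_2$ if it is both $F_\sigma$ and $G_\delta$. This class contains all finite Boolean combinations of reachability and safety objectives.

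**Theorem 4.4 (The threshold for private knowledge).** *In a finitely branching FOSG, every $\Delta^0_2$ objective that is known to both players has a value.*

By Theorem 4.2, and the same game with the players exchanged, $\Delta^0_2$ cannot be replaced by $F_\sigma$ or by $G_\delta$.

## 5 Transfer of the Results to Multiagent RL

A POSG has no designated public observations. In a zero-sum game, however, players who see their own rewards also see each other's. The rewards can then be declared public without changing anyone's information, and Corollary 3.4 gives the following.

**Corollary 5.1 (Observed rewards).** *Consider a zero-sum POSG with finite action sets in which the stage rewards take countably many values and each player observes their own reward. Every Borel condition on the reward sequence has a value as an objective.*

For long-run averages, exact observation is unnecessary. Let $R_n$ be the reward of player 1 at stage $n$, and let $\bar R_t=\frac1t\sum_{n<t}R_n$.

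**Corollary 5.2 (Noisy rewards).** *Consider a zero-sum POSG with finite action sets and bounded rewards. Suppose that each player privately observes their own reward plus noise. Given the history and the current actions, let the noise have mean zero and variance at most $\sigma^2$. Then every Borel condition on $(\liminf\bar R_t,\ \limsup\bar R_t)$ has a value as an objective.*

The *probability* of meeting a long-run target therefore obeys the minimax theorem, with no ergodicity assumption. The *expected* long-run reward need not, as Example 2.1 shows when its final utility is paid at every later stage.

The main result also extends to teams. Let finitely many players be split into two teams with opposite utilities. A team strategy is a distribution over tuples of deterministic policies, one policy for each member. Members thus share randomness but not observations.

**Corollary 5.3 (Teams).** *Suppose that all action and observation sets are finite and that $f$ satisfies the conditions of Theorem 3.3. Then the game between the two teams with utility $f(\omega)$ has a value.*

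## 6 Discussion

### 6.1 Related Work

Martin proved determinacy for Borel games of perfect information [5] and for simultaneous-move games [6]. Maitra and Sudderth [7] extended the latter result to stochastic games. Later work treats more players [15] and unbounded payoffs [16], still with observed actions and states. Gimbert, Renault, Sorin, Venel, and Zielonka [4] allow a hidden state when both players see the actions and receive the same signals. These results admit all bounded Borel utilities and restrict the information. Theorem 3.2 admits arbitrary private information and restricts the utility, so neither kind of result contains the other.

Under arbitrary signals, a value was known for semicontinuous utilities, by Fan's minimax theorem [9]; see [2, Lemma 3.1] and [4, Theorem 3]. These are the cases of Theorem 3.2 in which $\Lambda$ is empty or everything. Bertrand, Genest, and Gimbert [17] study almost-sure and positive winning under arbitrary signals.

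The closest work is Shmaya's theorem on eventual perfect monitoring [2] and its stochastic version by Arieli and Levy [3]. In Shmaya's setting, each action is known to both players by a fixed later stage [2, Lemma 4.1]. It can be declared public at that stage, so his theorem is a case of Corollary 3.4. His proof lets the players announce discretized mixed actions and approximates the winning set by compact subsets. We expect that argument to adapt to the finitely branching case of Corollary 3.4, but its discretization uses finitely many information states per stage. He also notes that he could not adapt Martin's proof directly, because his games lack proper subgames. Claims at public states supply a substitute.

Several ingredients of our proofs come from elsewhere. The auxiliary game of Lemma 3.10, and the device of collecting the moves that a winning strategy never selects, follow Martin [6]. Pairs of ranges and counterfactual values come from CFR-D [10] and DeepStack [11], and they are related to the dual games of De Meyer [12]. Treating information that both players can nearly reconstruct as if it had been announced is in the spirit of [3]. The bell game echoes the failure of common knowledge under unbounded message delays [14]. The coordinator used for teams is that of Nayyar, Mahajan, and Teneketzis [13].

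### 6.2 Conclusion

We draw two conclusions. First, *a win/lose game has a value whenever its winner is a Borel function of the public observations, however much else stays hidden.* For real-valued public utilities, pointwise semicontinuity is the exact condition. Second, *it matters whether the players learn the winner jointly or separately.* Joint observation gives a value at every Borel level, while separate observation guarantees one only up to $\Delta^0_2$.

Our theorems establish existence and give no algorithm. Finite action sets cannot simply be dropped, since simultaneously naming the larger integer is a game without a value. We have not treated uncountable sets of public observations.

## Appendix A: Proofs of the Decomposition Lemmas

We use two published theorems.

**Minimax theorem** [9]. Let $P$ be a non-empty convex set and $Q$ a non-empty compact convex subset of a Hausdorff topological vector space. If $\Phi:P\times Q\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_P\max_Q\Phi=\max_Q\inf_P\Phi$.

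**Borel determinacy** ([5]; [8, Theorem 20.5]). Let two players alternately choose legal moves from an arbitrary set, with perfect information. If the winning set is Borel in the product of the discrete topologies, then one player has a winning strategy. Padding with dummy moves covers the rule that a player who cannot move loses.

Under uniform play, $a_1$, $a_2$, and $\mathcal F_n$ are independent. Hence, for rules $\alpha,\beta$ at stage $n$ and bounded $\mathcal F_n$-measurable $\varphi$,
$$\mathbf E[\alpha\beta\varphi]=\mathbf E[\alpha\varphi]=\mathbf E[\beta\varphi]=\mathbf E[\varphi],\qquad \mathbf E[\beta\varphi\mid\mathcal F^1_n,a_1]=\mathbf E[\varphi\mid\mathcal F^1_n].\tag{A.1}$$

### A.1 Proof of Lemma 3.7

(a) Let $(x\alpha,v')$ and $(y\beta,z')$ continue the conflicting claims $(x,v)$ and $(y,z)$. Since $y\beta$ is non-negative and $(\mathcal F^2_n,a_2)$-measurable,
$$\mathbf E[y\beta v']\ge\mathbf E[y\beta v]=\mathbf E[yv].$$
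Likewise $\mathbf E[x\alpha z']\ge\mathbf E[xz]$. Therefore $\mathbf E[y\beta v'+x\alpha z']>0$. This expectation is a sum over the countably many children of the public state, so one term is positive.

(b) By symmetry, let $c=(x,v)$ be a claim of player 1 at a public state $s$ of length $n$. Let $Q$ be the set of claims $(y',z')$ of player 2 at time $n+1$ with $y'=y\beta$ for some $y,\beta$ as in (3.1).

The condition on $y'$ says exactly that $y'\ge0$ is $(\mathcal F^2_n,a_2)$-measurable and $\mathbf E[y'\mid\mathcal F^2_n]\le\mathbf 1_s$. Indeed, given such a $y'$, take $y=\mathbf E[y'\mid\mathcal F^2_n]$, and take $\beta=y'/y$ where $y>0$ and $\beta=1$ elsewhere. The set $Q$ is thus convex, bounded, and closed in $L^2\times L^2$, so it is weakly compact.

Let $P$ be the convex set of triples $(\alpha,x',v')$ with $\alpha$ a rule and $(x',v')\in\operatorname{cone}D$. Define
$$\Phi=\mathbf E\big[y'(v-v')+z'(x\alpha-x')\big].$$
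The function $x\alpha-x'$ is $\mathcal F^1_{n+1}$-measurable. For fixed $y'$, the best $z'$ therefore equals $-\mathbf E[y'L_{n+1}\mid\mathcal F^1_{n+1}]$ where $x\alpha\ge x'$, and $-\mathbf E[y'U_{n+1}\mid\mathcal F^1_{n+1}]$ elsewhere. It follows that $\max_Q\Phi$ is the deficit (3.1).

Since $D$ does not support $c$, the minimax theorem gives $\eta>0$ and $(y\beta,z')\in Q$ such that
$$\mathbf E[yv+x\alpha z']-\mathbf E[y\beta v'+x'z']\ge\eta\qquad\text{for all }(\alpha,x',v')\in P.\tag{A.2}$$
Apply (A.2) to large multiples of a member $(x',v')$ of $D$. This gives $\mathbf E[y\beta v'+x'z']\le0$, so no piece of $(y\beta,z')$ conflicts with a member of $D$.

Now let
$$z=\min_{b\in\mathcal A^n_1}\mathbf E[z'\mid\mathcal F^1_n,\ a_1=b].$$
By (A.1) and the monotonicity of $L_n$ and $U_n$, each term of this minimum lies between $-\mathbf E[yU_n\mid\mathcal F^1_n]$ and $-\mathbf E[yL_n\mid\mathcal F^1_n]$. Hence $(y,z)$ is a claim at $s$, and $(y\beta,z')$ is a continuation of it.

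Finally, use (A.2) with $(x',v')=0$ and a rule $\alpha$ that selects a minimizing action $b$. This gives $\mathbf E[yv+xz]\ge\eta$, so $(y,z)$ conflicts with $c$. ∎

### A.2 Proof of Lemma 3.9

By symmetry, consider a plan of player 1.

**Pruning.** A set that supports a claim also supports its non-negative multiples. We can therefore prune and rescale the tree one level at a time. For each retained node $t$, with rescaled label $(x_t,v_t)$, choose a rule $\alpha_t$ and finitely many rescaled children. Write $(x'_t,v'_t)$ for the sum of their labels and $\Delta_t$ for the resulting deficit. Each retained level is finite, so we can ensure that
$$\sum_{t\text{ at depth }n}\Delta_t\le\frac{\varepsilon}{2^{n+1}M_n}.$$

**The policy.** Player 1 remembers a current node, starting at the root. At node $t$, the player acts by $\alpha_t$. After the next observation, the player moves to a retained child $t'$ with probability
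$$\frac{x_{t'}}{\max(x'_t,\ x_t\alpha_t)},$$
where $0/0=0$. These probabilities depend only on the player's new information state. With the remaining probability, the player *resigns* and acts uniformly from then on.

Since $x_{t'}$ vanishes outside its public state, the current node always carries the true public state. If the player never resigns, then $\omega\in\Lambda$.

**Reach probabilities.** Fix a policy of player 2 with ranges $y_n$, and let $\pi$ be the resulting profile. Set $\rho_{\rm root}=1$ and
$$\rho_{t'}=\rho_t\,\frac{x_t\alpha_t}{\max(x'_t,\ x_t\alpha_t)}\in[0,1].$$
By induction, for $t$ at depth $n$ and bounded $\mathcal F_n$-measurable $\varphi$,
$$\mathbf E^\pi[\varphi;\ \text{the node at time }n\text{ is }t]=\mathbf E[y_n\rho_tx_t\varphi].\tag{A.3}$$

**A potential.** Let $S_n$ be the event that player 1 has resigned by time $n$. Define
$$\Psi_n=\mathbf E^\pi[L_n;S_n]+\sum_{t\text{ at depth }n}\mathbf E\big[y_n\big(v_t-(1-\rho_t)x_tU_n\big)\big].$$
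Then $\Psi_0=\gamma$. We compare $\Psi_{n+1}$ with $\Psi_n$. The contribution of $S_n$ does not decrease, because $L_{n+1}\ge L_n$.

Fix a node $t$ at depth $n$ and omit its index. Put $X=x\alpha$ and $\mu=\min(X,x')$. The children satisfy $\sum_{t'}\rho_{t'}x_{t'}=\rho\mu$, and resignation from $t$ has density $y_{n+1}\rho(X-\mu)$. The children and this resignation together contribute $\mathbf E[y_{n+1}Z]$ to $\Psi_{n+1}$, where
$$\begin{aligned}Z&=v'-(x'-\rho\mu)U_{n+1}+\rho(X-\mu)L_{n+1}\\&=\big[v'+(X-x')^+L_{n+1}-(x'-X)^+U_{n+1}\big]-(1-\rho)\big[\mu U_{n+1}+(X-\mu)L_{n+1}\big].\end{aligned}$$
For the first bracket, use (3.1) with $y=\mathbf 1_s\,y_n/M_n$, where $s$ is the public state of $t$. The second bracket is at most $XU_n$, since $L_{n+1}\le U_{n+1}\le U_n$. Together with (A.1), this gives
$$\mathbf E[y_{n+1}Z]\ge\mathbf E\big[y_n\big(v-(1-\rho)xU_n\big)\big]-M_n\Delta_t .$$
Summing over $t$ yields $\Psi_{n+1}\ge\Psi_n-\varepsilon2^{-n-1}$. Thus $\Psi_n\ge\gamma-\varepsilon$ for all $n$.

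**The limit.** Every claim satisfies $\mathbf E[y_nv_t]\le\mathbf E[y_nx_tU_n]$. With (A.3), this shows that
$$\gamma-\varepsilon\le\Psi_n\le\mathbf E^\pi[L_n;S_n]+\mathbf E^\pi[U_n;S_n^c].\tag{A.4}$$
The right-hand side is at most $\mathbf E^\pi[u\mathbf 1_{S_n}+U_n\mathbf 1_{S^c_n}]$. If player 1 eventually resigns, this integrand eventually equals $u$. Otherwise $\omega\in\Lambda$, and the integrand tends to $u$ almost surely. Dominated convergence gives $\mathbf E^\pi u\ge\gamma-\varepsilon$. ∎

### A.3 Proof of Lemma 3.10

Consider the following game of perfect information between Prover and Challenger. The current claim is initially the claim $(1,\gamma)$ of player 1. In each round, Prover names a set $D$ that supports the current claim. Challenger then selects a member of $D$, which becomes the current claim. A player who cannot move loses. Prover wins an infinite run if its public states form a stream in $\Lambda$.

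The stream depends continuously on the run, so Borel determinacy applies. If Prover has a winning strategy, the positions consistent with it form a plan of player 1 for $\gamma$.

Suppose instead that Challenger has a winning strategy $\tau$. By a *position* we now mean one that is consistent with $\tau$ and has Prover to move. Write $c_p$ for the current claim at a position $p$ and $s_p$ for its public state. A *successor* of $p$ is a position reached from it in one round.

Call a claim of player 1 at a child of $s_p$ **rejected at** $p$ if it is not $c_{p'}$ for any successor $p'$. The set of rejected claims does not support $c_p$. Otherwise Prover could name this set, and the winning strategy $\tau$ would have to select a member of it.

Call a claim of player 2 at $s_p$ **safe for** $p$ if it conflicts with no claim of player 1 that has a continuation whose pieces are all rejected at $p$. We prove two facts.

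*(i) The claim $c_p$ conflicts with a claim that is safe for $p$.*

Apply Lemma 3.7(b) to $c_p$ and the set of rejected claims. We obtain a claim $d$ that conflicts with $c_p$ and has a continuation none of whose pieces conflicts with a rejected claim. By Lemma 3.7(a), $d$ is safe for $p$.

*(ii) If $d$ is safe for $p$, then $d$ is supported by the set $D$ of claims that are safe for some successor of $p$.*

Suppose not. Lemma 3.7(b), applied to player 2, gives a claim $e$ of player 1 that conflicts with $d$ and has a continuation none of whose pieces conflicts with a member of $D$. By (i), the claim $c_{p'}$ of every successor $p'$ conflicts with a member of $D$. Hence all the pieces are rejected at $p$. This contradicts the safety of $d$.

At the initial position $p_0$, claims are pairs of constants. By (i), some safe claim $(y,z)$ satisfies $y\gamma+z>0$. Here $y>0$, since $y=0$ forces $z=0$. Safety is preserved by positive scaling, so $d_0=(1,\gamma')$ is safe for $p_0$, where $\gamma'=z/y>-\gamma$.

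Form the tree of all sequences $(p_0,d_0),\dots,(p_n,d_n)$ in which $p_{k+1}$ is a successor of $p_k$ and $d_k$ is safe for $p_k$. Label each sequence by its last claim $d_n$. By (ii), every label is supported by the labels of its children. An infinite branch gives a run consistent with $\tau$, so its stream lies outside $\Lambda$. This tree is a plan of player 2 for $\gamma'$. ∎

## Appendix B: Proofs for Section 3.1

*Proof of Theorem 3.3.* Assume condition 2. Let $U_n$ and $L_n$ be the supremum and infimum of $f$ over the streams that extend the public state at time $n$. The set $\Lambda=\{\omega: f(\omega)=\lim U_n\}$ is Borel. Outside it, $f$ is lower semicontinuous, so $L_n\to f$. Theorem 3.2 gives condition 1.

Conversely, let $f$ be neither upper nor lower semicontinuous at a stream $\omega^0$. After a positive affine change of $f$, we have $f(\omega^0)=0$, and for every $n$ there are streams $\omega^+_n,\omega^-_n$ that share their first $n$ letters with $\omega^0$ and satisfy
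$$f(\omega^+_n)\ge2,\qquad f(\omega^-_n)\le-2 .$$

Run Example 2.1 and publicly emit the letters of $\omega^0$ while it lasts. If it ends at stage $n$ with utility $b\in[-2,2]$, let chance select $\omega_n^+$ or $\omega_n^-$, with probabilities that make the expectation of $f$ equal to $b$. From then on, emit the remaining letters of the selected stream, whatever the players do.

Before the example ends, the public observations carry no information, and afterwards the actions have no effect. The resulting FOSG with utility $f(\omega)$ therefore has the same lower and upper values as Example 2.1. ∎

*Proof of Corollary 3.4.* Theorem 3.2 with $L_n=0$ and $U_n=1$ gives a value. Apply Lemma 3.10 with $\gamma=\mathrm{val}$. By Lemma 3.9, its second alternative would give $\overline{\mathrm{val}}<\gamma$, so player 1 has a plan for $\gamma$.

The pruned tree of Appendix A.2 is finitely branching. The streams along its infinite branches therefore form a compact set $C\subseteq\Lambda$. By (A.4), player 1 never resigns with probability at least $\gamma-\varepsilon$, and in that event $\omega\in C$. ∎

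## Appendix C: Proofs for Section 4

*Proof of Theorem 4.2.* **Upper value.** Fix a policy of player 2. As player 2 observes nothing before the game ends, the policy determines a random set of intended press times, independent of $r$. Let $N_n$ count the presses before stage $n$, and let $N_\infty=\lim N_n$.

Player 1 picks $r$ uniformly and fixes a large stage $n$ at which player 1 moves. Player 1 stops at stage $n$ if the bell has rung by then, and otherwise never stops. Player 1 can lose in only two ways:

- $N_n\equiv r\pmod m$, which has probability $1/m$;
- $N_n<m$ and $N_\infty=\infty$, whose probability tends to $0$ as $n\to\infty$.

Hence $\overline{\mathrm{val}}\ge1-1/m$.

**Lower value.** Fix a policy of player 1 and $\delta>0$. Let $T$ be the stage at which player 1 stops, with $T=\infty$ if there is none. We choose press times $t_1<t_2<\cdots$ recursively. For $k\ge0$, let *scenario* $k$ be the one in which player 2 presses exactly at $t_1,\dots,t_k$, and let $\mathbf P_k$ be its law. Choose $t_{k+1}$ so late that
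$$\mathbf P_k(t_{k+1}\le T<\infty)\le\delta2^{-k-1}.$$

Let player 2 press at all the times $t_k$. Couple this play with every scenario by using the same random choices for player 1.

If player 1 wins, then $T<\infty$ and the latest press before $T$ was silent. Let $k$ be the index of the last press before $T$ that rang, with $k=0$ if none did. Then $T\ge t_{k+1}$. Up to stage $T$, player 1 has observed exactly what scenario $k$ would have shown, and so stops at $T$ in that scenario too. The probability of winning is thus at most $\sum_{k\ge0}\delta2^{-k-1}=\delta$. ∎

*Proof of Theorem 4.3.* Let $\delta_k=\sup_\pi\mathbf E^\pi|g^1_k-g^2_k|$ and fix $\varepsilon>0$. Since $\sum\delta_k<\infty$, there are positive numbers $\eta_k\to0$ with $\sum\delta_k/\eta_k<\infty$. Multiplying them by a constant makes this sum at most $\varepsilon$.

With independent uniform variables $\xi_k\in[0,1]$, define the randomized roundings
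$$Z^i_k=\eta_k\lfloor g^i_k/\eta_k+\xi_k\rfloor .$$
Then $|Z_k^i-g_k^i|\le\eta_k$. Given the play up to time $t_k$, the probability that $Z^1_k\ne Z^2_k$ is at most $|g^1_k-g^2_k|/\eta_k$.

Let $G^+$ be the original game $G$ with $Z^1_k$ announced publicly at time $t_k$. Its public observations still form a countable set. As $B$ is asymptotic, the objective equals $\{(Z^1_k)_k\in B\}$, which is public in $G^+$. By Corollary 3.4, it has a value $\mathrm{val}^+$ there.

In $G$, let player $i$ follow an $\varepsilon$-optimal policy of $G^+$, using privately generated values $Z^i_k$ in place of the announcements. Any policy of the opponent in $G$ is also a policy in $G^+$ that ignores the announcements. The two plays can be coupled until the first $k$ with $Z^i_k\ne Z^1_k$, and such a $k$ occurs with probability at most $\sum\delta_k/\eta_k\le\varepsilon$. In $G$, therefore,
$$\mathrm{val}^+-2\varepsilon\le\underline{\mathrm{val}}\le\overline{\mathrm{val}}\le\mathrm{val}^++2\varepsilon .$$
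As $\varepsilon$ was arbitrary, $G$ has a value. ∎

*Proof of Theorem 4.4.* Let $A$ be the objective. Write $A$ and its complement as increasing unions of closed sets. Separating the $n$-th pair of these sets gives continuous functions $\varphi_n$ of the play, with values in $[0,1]$, that converge pointwise to $\mathbf 1_A$.

Let $K_t$ be the set of pairs of plays that give at least one player the same information state at time $t$. The sets $K_t$ are compact and decreasing. Their intersection $K$ consists of the pairs that some player never distinguishes. Since $A$ is known to both players,
$$\varphi_n(h)-\varphi_n(h')\to0\qquad\text{for all }(h,h')\in K .$$

By the Riesz representation theorem and dominated convergence, these differences tend to zero weakly in $C(K)$. By Mazur's lemma, some convex combination of any tail of the sequence is uniformly small. Hence, for each $k$, there is a finite convex combination $\psi_k$ of $\{\varphi_n:n\ge k\}$ with
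$$|\psi_k(h)-\psi_k(h')|<2^{-k}\qquad\text{on }K .$$
The pairs that violate this inequality form a compact set disjoint from $K$. The inequality therefore holds on $K_{t_k}$ for some $t_k$, and we may take $1\le t_1<t_2<\cdots$.

Let $g^i_k$ be the minimum of $\psi_k$ over the plays compatible with the information state of player $i$ at time $t_k$. Then $0\le\psi_k-g^i_k\le2^{-k}$. It follows that $|g^1_k-g^2_k|\le2^{-k}$ and $g^1_k\to\mathbf 1_A$ on every play. Apply Theorem 4.3 with $B$ the set of sequences that converge to $1$. ∎

## Appendix D: Proofs for Section 5

*Proof of Corollary 5.2.* Let $t_k=k^3$. Let $g^i_k$ be the average of the first $t_k$ noisy rewards seen by player $i$, with the sign reversed for player 2. The noise terms are martingale differences under every profile, so
$$\mathbf E^\pi|g^i_k-\bar R_{t_k}|\le\sigma k^{-3/2}.$$
This bound is summable. The hypothesis of Theorem 4.3 therefore holds, and $g^1_k-\bar R_{t_k}\to0$ almost surely.

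The rewards are bounded and $t_{k+1}/t_k\to1$, so $(\bar R_{t_k})_k$ has the same lower and upper limits as $(\bar R_t)_t$. Under every profile, the objective thus agrees almost surely with the same condition on $(\liminf g^1_k,\ \limsup g^1_k)$. That condition defines an asymptotic Borel set, and Theorem 4.3 applies. ∎

*Proof of Corollary 5.3.* Replace each team by a coordinator who receives only the public observations, and store the members' information states in the world state. At stage $n$, the coordinator secretly selects, for each member, a map from that member's information states at time $n$ to actions. There are finitely many such selections.

Every member knows the public state, so a deterministic policy of the coordinator defines a tuple of deterministic policies for the members. Every tuple arises in this way. By Kuhn's theorem, the coordinator's policies and the team's strategies induce the same distributions over public streams against every opponent. Theorem 3.3 applies to the game between the two coordinators. ∎
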